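\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}

\title{No Strongly Polynomial Algorithm for Approximate Tensor Scaling\\
and a Conditional Barrier for Testing Scalability}
\author{Claude}
\date{Autonomous unpublished manuscript}

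\begin{document}
\maketitle

\begin{abstract}
Tensor scaling asks for changes of basis that make all marginals of a tensor nearly uniform.
It is solvable to inverse polynomial accuracy in weakly polynomial time.
After giving a strongly polynomial algorithm for approximate Forster transforms,
Diakonikolas, Tzamos and Kane asked whether the same can be done for tensor scaling.
We prove that it cannot. With arithmetic, integer division, comparisons and randomness,
no number of operations independent of the bit complexity $b$ suffices, even for
$3\times3\times3$ tensors and constant accuracy. Without integer division, this case takes
$\Theta(\log b)$ operations. For $n\times n\times n$ tensors and inverse polynomial accuracy,
the impossibility persists when integer division is replaced by exact root finding for
polynomials of degree up to $2^{\Omega(n)}$.

These unconditional bounds concern writing down a scaling. We also give a conditional barrier
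for merely \emph{testing} whether a rational tensor can be scaled, which holds even if exact
arithmetic is supplemented by arbitrary numerical subroutines with approximate answers.
A tester of this kind with polynomially many operations would yield polynomial size circuits
that distinguish public keys of the Rainbow signature scheme, with equal layer sizes and over
large prime fields, from random quadratic maps.
\end{abstract}

\section{Introduction}

\subsection{Tensor Scaling and Its Applications}

A scaling problem asks for coordinates in which a given object is spread evenly over all
directions. Matrix scaling does this for a nonnegative matrix, and the Forster transform does it
for a set of points. The version for tensors underlies algorithms for quantum marginals and
moment polytopes~\cite{BGOWW18,BFGOWW18} and for asymptotic tensor parameters~\cite{DSW26}.

Let $X\in\R^{n_1\times n_2\times n_3}$ be nonzero, with Euclidean norm $\|X\|$.
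Its first \emph{marginal} is the positive semidefinite matrix of trace one given by
\[
\rho_1(X)_{ii'}=\frac1{\|X\|^2}\sum_{j,k}X_{ijk}X_{i'jk}\;,
\]
and $\rho_2(X),\rho_3(X)$ are defined in the same way. A triple $g=(g_1,g_2,g_3)$ of invertible
real matrices acts by $gX=(g_1\otimes g_2\otimes g_3)X$.

\begin{definition}[Approximate Tensor Scaling]\label{def:scaling}
A nonzero tensor $X$ is \emph{$\eps$-balanced} if $\|\rho_a(X)-I/n_a\|_1\le\eps$ for $a=1,2,3$,
where $\|\cdot\|_1$ is the trace norm. It is \emph{balanced} if this holds with $\eps=0$.
An \emph{$\eps$-scaling} of $X$ is a triple $g$ such that $gX$ is $\eps$-balanced.
We call $X$ \emph{scalable} if it has an $\eps$-scaling for every $\eps>0$.
\end{definition}

For Forster transforms one usually asks that all eigenvalues lie within a factor $1\pm\eps$ of
their average. That condition implies ours, so our lower bounds for finding a scaling apply to
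it as well.

\paragraph{Existence}
By the theorem of Kempf and Ness~\cite{KN79}, the tensors that are not scalable form the
\emph{null cone}, the common zero set of the nonconstant homogeneous invariant polynomials.
Scalability is thus an algebraic property, although its definition is analytic.

\paragraph{Efficient Computability}
B\"urgisser, Garg, Oliveira, Walter and Wigderson~\cite{BGOWW18} showed that normalizing one
marginal at a time finds an $\eps$-scaling of a scalable tensor in time $\poly(n,b,1/\eps)$.
Here $n=\max_a n_a$ and $b$ is the bit complexity of the entries. Later work handles prescribed
marginals~\cite{BFGOWW18} and general group actions~\cite{BFGOWW19}.
All of these iteration bounds grow with $b$.

\paragraph{Weakly versus Strongly Polynomial Time}
An algorithm is \emph{strongly polynomial} if its number of arithmetic operations is polynomial
in the number of input entries and its intermediate results have polynomial bit
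complexity~\cite{GLS88}. Our lower bounds use only the first requirement.

We call addition, subtraction, multiplication, exact division, sign tests and fair coin tosses
the \emph{basic operations}. An algorithm starts from the input entries and the constants $0$
and $1$. Some definitions, including that of~\cite{DTK23}, also allow integer division.
We model this by the \emph{floor} operation $u\mapsto\lfloor u\rfloor$.

\paragraph{Tensor Scaling in \emph{Strongly} Polynomial Time?}
Linial, Samorodnitsky and Wigderson~\cite{LSW00} removed the dependence on $b$ for matrix
scaling. Diakonikolas, Tzamos and Kane~\cite{DTK23} removed it for Forster transforms, and
Dadush and Ramachandran~\cite{DR24} did so for general frame scaling with a logarithmic
dependence on $1/\eps$. A strongly polynomial algorithm has recently been announced even for
linear programming; see~\cite{LTF26}. The last open problem of~\cite{DTK23} concerns operator
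scaling and tensor scaling at moderate accuracy. We study its tensor part:
\begin{center}
\emph{Can an $\eps$-scaling of a scalable tensor be found with $\poly(n,1/\eps)$ operations?}
\end{center}
We show that the answer is no (Theorems~\ref{thm:main} and~\ref{thm:roots}).

\subsection{Testing Scalability and Rainbow Keys}

The obstruction behind these theorems is that a scaling may have to contain an approximate
fractional power of an input entry. This suggests two ways to rescue the question: ask only for
a yes/no answer, or let the algorithm approximate powers, logarithms and the like at unit cost.
We consider both relaxations at once.

\begin{definition}[Tester]
An \emph{$\eps$-tester} receives a nonzero tensor of rational numbers. With probability at least
$2/3$, it accepts if the tensor is scalable and rejects if the tensor has no $\eps$-scaling.
\end{definition}

The tester receives each entry as a single number, and not as a numerator and a denominator.
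Given the binary encoding of the entries, the same decision can be made in time
$\poly(n,b,1/\eps)$ by~\cite{BGOWW18}.

\begin{definition}[Numerical Subroutine]\label{def:sub}
A \emph{numerical subroutine} is an open set $\mathcal R\subseteq\R^q\times\R^r$.
A call on $u\in\R^q$ is legal if $(u,y)\in\mathcal R$ for some $y$. It costs $r$ operations and
returns one such $y$, chosen by an adversary who sees the run so far. An algorithm must make
only legal calls on every input, and must meet its guarantee against every adversary.
\end{definition}

Examples include approximating $e^u$, or $u^\alpha$ and $\ln u$ for $u>0$, or the eigenvalues
and eigenvectors of a symmetric matrix, with a positive error tolerance supplied as part of the
argument. An algorithm may use any collection of numerical subroutines. They need not even be
computable.

\paragraph{Background on Rainbow}
Rainbow is a signature scheme of Ding and Schmidt~\cite{DS05}. Its public key is a quadratic map
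with a hidden layered structure.

\begin{definition}[Rainbow Key]\label{def:rainbow}
Let $v,o_1,o_2$ be positive integers, $n=v+o_1+o_2$ and $m=o_1+o_2$. Split $n$ variables into
blocks $V,O_1,O_2$ of sizes $v,o_1,o_2$. A \emph{central map} $C$ consists of $m$ quadratic forms.
The first $o_1$ use only monomials from $V\times V$ and $V\times O_1$. The last $o_2$ use no
monomial from $O_2\times O_2$. A \emph{Rainbow key} is a map $B\circ C\circ A$ with $A$ and $B$
invertible and linear. A random key over a finite field has $A,B,C$ uniformly random.
\end{definition}

\begin{assumption}[Pseudorandomness of Rainbow Keys]\label{ass:rainbow}
Let $v=o_1=o_2=k$. For every polynomial $\ell(k)\ge k$, no family of Boolean circuits of size
$\poly(k)$ does the following for all large $k$: given a uniformly random $\ell(k)$-bit prime
$p$, it distinguishes a random Rainbow key over $\F_p$ from $m$ uniformly random quadratic forms
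with advantage $1/2$.
\end{assumption}

Rainbow was proposed over small fields, and Beullens~\cite{Beu21,Beu22} showed that its proposed
parameters fall short of their security targets, breaking the smallest set in practice.
Assumption~\ref{ass:rainbow} is an asymptotic statement about large fields. The attacks we know
of, including these, take time exponential in $k$.

\subsection{Our Results}

For a positive integer $t$, let $X_t$ be the $3\times3\times3$ tensor with indices in $\{0,1,2\}$
and entries
\begin{equation}\label{eq:Xt}
(X_t)_{ijk}=\begin{cases}
4t^{i}&\text{if }i=j=k,\\
t&\text{if }i,j,k\text{ are distinct},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}[No Strongly Polynomial Tensor Scaling]\label{thm:main}
Every $X_t$ is scalable, and the following hold.
\begin{enumerate}
\item With basic operations and floor, the least length of a run that outputs a
$(1/216)$-scaling of $X_{j!}$ tends to infinity with $j$. Hence approximate tensor scaling has no
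strongly polynomial algorithm, deterministic or randomized.
\item With basic operations alone, every run that outputs a $(1/216)$-scaling of $X_t$ has length
$\Omega(\log b)$, where $b=\Theta(\log t)$ is the bit complexity of $X_t$.
\item For every fixed format and fixed rational $\eps>0$, $O(\log b)$ basic operations suffice to
find an $\eps$-scaling of any scalable tensor with $b$-bit integer entries, $b\ge2$.
\end{enumerate}
\end{theorem}

The lower bounds apply to every successful run, so they do not depend on the success
probability. They also hold if the algorithm only has to output one of the matrices
$g_a^\top g_a$, which is how square roots are avoided in~\cite{DR24}.

A cube root instruction would dispose of the tensors $X_t$. The next theorem shows that no
modest supply of exact algebraic instructions works in general.

\begin{theorem}[Roots of Exponential Degree Are Needed]\label{thm:roots}
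There is a constant $c>0$ with the following property. For every $n\ge48$ divisible by $24$
there are scalable integer $n\times n\times n$ tensors $Z_1,Z_2,\ldots$ such that the least
length of a run that outputs a $(c/n^5)$-scaling of $Z_t$ tends to infinity with $t$.
Here a run may use basic operations and may compute exactly any real root of a polynomial of
degree at most $2^{n/24-1}$.
\end{theorem}

For large $n$, this model includes exact eigendecompositions and square roots of positive
semidefinite matrices of any polynomial size. Our third theorem concerns the relaxed problem.

\begin{theorem}[Testers Yield Algebraic Distinguishers]\label{thm:test}
Suppose that some $(1/10)$-tester uses only basic operations and numerical subroutines, and
performs $\poly(n)$ operations on tensors with all sides at most $n$. Then:
\begin{enumerate}
\item For every $n$ divisible by $4$, some nonzero integer polynomial with an arithmetic circuit
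of size $\poly(n)$ vanishes on all $n\times n\times n$ tensors of slice rank at most $n/4$.
\item Assumption~\ref{ass:rainbow} is false. For a suitable polynomial $\ell$, there are
polynomial size distinguishers with advantage at least $1-2^{1-k}$.
\end{enumerate}
The same conclusions follow from an algorithm in this model that finds an $\eps$-scaling of every
scalable rational tensor, with probability $2/3$, in $\poly(n,1/\eps)$ operations.
\end{theorem}

The two obstructions are different in nature. The first already applies to diagonal scalings of
nonnegative three-dimensional arrays, and there numerical subroutines remove it
(Proposition~\ref{prop:array}). Under Assumption~\ref{ass:rainbow}, they do not suffice for
tensors.

\begin{remark}[Scope]
Each theorem is proved for the instruction set that it names. We prove no lower bound for
machines that mix two of the three extensions (floor, exact roots, numerical subroutines), or that
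manipulate the binary encoding of long numbers at unit cost. We do not exclude
$\poly(n,1/\eps,\log b)$ operations, and we make no claim about operator scaling.
\end{remark}

\subsection{Our Techniques}

\subsubsection{Unconditional Lower Bounds}

\paragraph{Rigid Tensors with a Finite Symmetry}
Take a balanced tensor $Y$ and distort it by a diagonal matrix $h=\diag(t^{e(i)})$ in every
mode. The entry at $(i,j,k)$ is multiplied by $t^{e(i)+e(j)+e(k)}$. We arrange for all these sums
to be integers on the support of $Y$, while the exponents themselves have denominator $p$.
This means that $Y$ is fixed by a diagonal matrix of $p$-th roots of unity.
The distorted tensor is then rational, although the scaling $h^{-1}$ involves $t^{1/p}$.

An algorithm may output any approximate scaling, so we need $h^{-1}$ to be essentially the only
one. This follows from strong convexity of the logarithm of the norm at $Y$. Every approximate
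scaling then reveals $t^{2/p}$ up to a factor of two. On suitable large inputs, however, a
computation of bounded length only produces numbers that grow like integer powers of $t$.

\paragraph{Large Primes in Small Tensors}
Roots of degree less than $p$ cannot put $p$ into the denominator of a growth exponent.
For Theorem~\ref{thm:roots} we therefore need a rigid tensor of side $O(\log p)$ with a symmetry
of order $p$. We encode Horner's rule for the binary expansion of $p$ in its support.
The resulting linear system has a solution with denominator $p$, yet it is well conditioned,
because running the recurrence backwards halves errors.

\subsubsection{From Testers to Distinguishers}

Let $X$ be a generic member of an algebraic family of tensors that have no $\eps$-scaling.
There are scalable tensors arbitrarily close to $X$. A numerical subroutine may give the same
answers on $X$ and on these neighbors, so it is of no help in separating them. The tester must
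therefore examine a quantity that is exactly zero at $X$ without being identically zero.
This gives a small circuit that vanishes on the whole family. The resulting polynomial identity
remains true modulo primes, where norms and convexity have no meaning.

It remains to find a family that is far from scalable over $\R$ and appears pseudorandom over
$\F_p$. We observe that the layers of a Rainbow key force an inequality between its marginals,
and that uniform marginals violate this inequality whenever $v<o_1+o_2$.

\subsection{Related Work}

\paragraph{Barriers for Scaling Algorithms}
The closest earlier negative result is due to Franks and Reichenbach~\cite{FR21}. They showed
that array and tensor scaling can have exponentially small margin and exponentially large
diameter, which limits known methods at high accuracy. Our bounds concern the dependence on $b$,
hold at low accuracy, and apply to all algorithms in the stated models. Like them, we use
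doubling gadgets and the free supports of Franz~\cite{Fra02}. Bounding the condition number of a
scaling through local strong convexity is a known technique; see~\cite{KLR19,BFGOWW19}.

\paragraph{Arithmetic Lower Bounds}
It is classical that approximating roots takes an unbounded number of
operations~\cite{Ren87}, even with floor~\cite{MST89}; see also~\cite{BJM88}.
Lemmas~\ref{lem:slp} and~\ref{lem:ram} are variants of this principle, and we claim no novelty
for their method. Hochbaum~\cite{Hoc94} used it to exclude strongly polynomial algorithms for
nonlinear allocation problems with additive error. The contribution here is to force such roots,
of exponentially large degree, at a coarse and scale invariant accuracy. In geometric language,
our tensors are families whose semistable reduction needs a ramified base change. For vector
bundles no base change is needed, by Langton's theorem~\cite{Lan75}.

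\paragraph{Algebraic Natural Proofs}
Extracting a polynomial from the path of a generic input, and reducing it modulo primes, are
standard tools~\cite{BCSS98,Koi96}. Efficient equations for a variety are the algebraic natural
proofs of~\cite{FSV18,GKSS17}. The complexity of slice rank varieties is studied
in~\cite{BILPS21}, and the link between slice rank and instability comes from~\cite{BCC17}.
We use Beullens's description of Rainbow by hidden subspaces~\cite{Beu21}.
We are not aware of an earlier connection between Rainbow and scaling algorithms.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main}, \ref{sec:roots}
and~\ref{sec:test} prove Theorems~\ref{thm:main}, \ref{thm:roots} and~\ref{thm:test},
respectively. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a triple of
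matrices $H=(H_1,H_2,H_3)$, let
\[
\wh H=H_1\otimes I\otimes I+I\otimes H_2\otimes I+I\otimes I\otimes H_3\;.
\]
A tensor is \emph{free} if no two triples in its support differ in exactly one position.
The \emph{slice rank} of a tensor is the least number of terms that sum to it, where each term is
the product of a vector in one index and a matrix in the other two. An \emph{arithmetic circuit}
has gates $+,-,\times$ of fan-in two, and its inputs are variables and the constants $0,1$.

\paragraph{Programs}
A \emph{program} of length $T$ starts from the values $t,0,1$ and applies $T$ operations, each to
specified earlier values. It has no tests or coins. The numbers produced in any one run of an
algorithm on input $t$ are the values of a program. For each instruction set considered in
Theorems~\ref{thm:main} and~\ref{thm:roots}, there are finitely many programs of a given length.
A program \emph{approximates $t^\alpha$} at a given $t$ if all its operations are defined there and
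its last value lies in $[t^\alpha/2,\,2t^\alpha]$.

\begin{fact}\label{fact:basic}
The following hold.
\begin{enumerate}
\item[(a)] The marginals of a nonzero free tensor are diagonal.
\item[(b)] If $X$ is $\eps$-balanced and $\Pi$ is an orthogonal projection of rank $r$ on
$\R^{n_a}$, then $|\tr(\Pi\rho_a(X))-r/n_a|\le\eps/2$.
\item[(c)] If $Y$ is balanced and $X$ has the same format, then $X+\tau Y$ is scalable for all but
finitely many $\tau\in\R$.
\end{enumerate}
\end{fact}

\noindent The proof is in Appendix~\ref{app:fact}.

\section{The Cost of Scaling: Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Rigid Tensors}

\begin{definition}
A balanced tensor $Y$ is \emph{$\kappa$-rigid}, for $\kappa>0$, if
$\|\wh HY\|^2\ge\kappa\|Y\|^2$ for all triples $H$ of symmetric traceless matrices with
$\sum_a\|H_a\|_2=1$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Let $Y$ be $\kappa$-rigid and let $g$ be a $(\kappa/4)$-scaling of $Y$. Then each $g_a^\top g_a$
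has condition number at most $2$.
\end{lemma}

\begin{proof}
Multiplying $g_a$ on the left by an orthogonal matrix or a positive scalar affects neither the
hypothesis nor the conclusion. By polar decomposition we may thus assume $g_a=\exp(sH_a)$, where
$s\ge0$ and the $H_a$ are symmetric and traceless with $\sum_a\|H_a\|_2=1$.
For $u\ge0$ let $Y_u=\exp(u\wh H)Y$ and
\[
\psi(u)=\frac{\langle Y_u,\wh HY_u\rangle}{\|Y_u\|^2}
=\sum_a\tr\big((\rho_a(Y_u)-I/n_a)H_a\big)\;.
\]
Since $Y$ is balanced, $\psi(0)=0$. Since $Y_s=gY$, H\"older's inequality gives
$\psi(s)\le\kappa/4$.

Expand $Y$ in an orthonormal eigenbasis of $\wh H$, with coefficients $y_i$ and eigenvalues
$\lambda_i\in[-1,1]$. Let $\pi_u$ be the distribution with $\pi_u(i)$ proportional to
$y_i^2e^{2u\lambda_i}$. Then $\psi(u)$ is the mean of $\lambda$ under $\pi_u$, and $\psi'(u)$ is
twice its variance. The variance under $\pi_0$ is $\|\wh HY\|^2/\|Y\|^2\ge\kappa$.
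Moreover $\pi_u\ge e^{-4u}\pi_0$ pointwise. As the variance is the least mean squared deviation
from a constant, $\psi'(u)\ge2\kappa e^{-4u}$. Hence
\[
\kappa/4\ge\psi(s)\ge\kappa(1-e^{-4s})/2\;,
\]
so $e^{4s}\le2$. The condition number of $g_a^\top g_a=\exp(2sH_a)$ is at most $e^{4s}$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $Y\in\R^{n\times n\times n}$ be $\kappa$-rigid, let $h=\diag(t^{e(i)})$ for $t>0$ and real
exponents $e(i)$, and let $X$ be a nonzero multiple of $(h,h,h)Y$. Then $X$ is scalable.
If $g$ is a $(\kappa/4)$-scaling of $X$ and $P=g_a^\top g_a$, then for all $i,j$ the ratio
$P_{ii}/P_{jj}$ is within a factor $2$ of $t^{2(e(j)-e(i))}$.
\end{corollary}

\begin{proof}
The triple $(h^{-1},h^{-1},h^{-1})$ balances $X$. The triple $(g_1h,g_2h,g_3h)$ is a
$(\kappa/4)$-scaling of $Y$. By Lemma~\ref{lem:rigid}, any two diagonal entries
$t^{2e(i)}P_{ii}$ of $hPh$ are within a factor $2$ of each other.
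\end{proof}

\subsection{The $3\times3\times3$ Example}

\begin{lemma}\label{lem:333}
The tensor $Y=X_1$ of~\eqref{eq:Xt} is $(1/54)$-rigid.
\end{lemma}

\begin{proof}
The support of $Y$ consists of the nine triples with $i+j+k\equiv0\pmod3$, so $Y$ is free.
Every slice has squared norm $18$. Thus $Y$ is balanced and $\|Y\|^2=54$.

Let $H$ be a symmetric traceless triple, and let $d_a$ be the diagonal of $H_a$. By freeness,
on the support we have $(\wh HY)_{ijk}=(d_1(i)+d_2(j)+d_3(k))Y_{ijk}$, and $Y_{ijk}\ge1$.
Any two positions of a uniformly random support triple are independent and uniform, and each
$d_a$ has mean zero. So these nine entries have total square at least $3\sum_a\|d_a\|^2$.

The other $18$ triples have exactly two equal indices. If $\{i,j,o\}=\{0,1,2\}$, then
\[
(\wh HY)_{ioo}=4H_1[i,o]+H_2[o,j]+H_3[o,j]\;,
\]
and likewise when $i$ is in another position. Let $w\in\R^{18}$ list the off-diagonal entries of
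$H_1,H_2,H_3$. These $18$ entries of $\wh HY$ form the vector $4w+w'+w''$, where $w'$ and $w''$
are permutations of $w$. Its norm is at least $2\|w\|$. Altogether,
\[
\|\wh HY\|^2\ge3\sum_a\|H_a\|_F^2\ge\Big(\sum_a\|H_a\|_2\Big)^2\;.\qedhere
\]
\end{proof}

\subsection{The Lower Bounds}

\begin{lemma}\label{lem:slp}
The following hold.
\begin{enumerate}
\item A fixed program over $+,-,\times,\div,\lfloor\cdot\rfloor$ approximates $t^{2/3}$ at $t=j!$
for only finitely many $j$.
\item A program over $+,-,\times,\div$ that approximates $t^{2/3}$ at some $t\ge2$ has length at
least $\log_2\log_2t-O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, we show by induction that either the program is undefined at $j!$ for all large $j$,
or each of its values agrees with a fixed element of $\Q(t)$ at $j!$ for all large $j$.
This is clear for the field operations, since a nonzero rational function has finitely many zeros.

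Consider the floor of $R\in\Q(t)$. Write $R=Q+E$, where $Q\in\Q[t]$ and $E(t)\to0$.
For large $j$, the number $Q(j!)-Q(0)$ is an integer. The function $E$ is eventually positive,
eventually negative, or zero, so $\lfloor Q(0)+E(t)\rfloor$ is eventually a constant $K$.
Thus $\lfloor R(t)\rfloor=Q(t)-Q(0)+K$ at $t=j!$ for large $j$. This completes the induction.
A rational function is zero or asymptotic to a multiple of an integer power of $t$, which proves
Part 1.

For Part 2, let $T$ be the length. Carry numerators and denominators separately, as integer
polynomials in $t$. If their coefficient vectors have $\ell_1$-norm at most $L$ before a step, they
have norm at most $2L^2$ after it. So the last value is a quotient of two nonzero integer
polynomials of norm at most $L=2^{2^T}$. If $t\ge2L$, such a polynomial of degree $r$ has absolute
value between $t^r/2$ and $Lt^r$. Then $t^{2/3}$ is within a factor $4L$ of an integer power of
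$t$, so $t^{1/3}\le4L$. In either case $t\le(4L)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 1 and 2]
We have $X_t=(h,h,h)X_1$ for $h=\diag(1,t^{1/3},t^{2/3})$. By Lemma~\ref{lem:333} and
Corollary~\ref{cor:ratio}, $X_t$ is scalable, and for every $(1/216)$-scaling the ratio
$P_{00}/P_{11}$ is within a factor $2$ of $t^{2/3}$. It takes $O(1)$ operations to form $X_t$ from
$t$, and $O(1)$ more to form this ratio from the output. A successful run of length $T$ therefore
gives a program of length $T+O(1)$ that approximates $t^{2/3}$. Now apply Lemma~\ref{lem:slp},
recalling for Part 1 that there are finitely many programs of each length.
\end{proof}

\subsection{A Matching Upper Bound}

We use quantifier elimination and definable choice for semialgebraic sets~\cite{vdD98}.
The latter says that a semialgebraic family of nonempty sets, defined over $\Q$, has a
semialgebraic selection defined over $\Q$. We also use a theorem of Renegar~\cite{Ren87}: for a
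polynomial of fixed degree whose complex roots have modulus at most $R$, all roots can be
approximated within $\delta\le R/4$ by $O(\log\log(R/\delta))$ basic operations.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 3]
All constants in this proof depend on the format and on $\eps$. Choose a semialgebraic map
$\gamma$, defined over $\Q$, that assigns to each tensor having an $(\eps/2)$-scaling one such
scaling with $|\det\gamma_a|=1$. The graph of each coordinate of $\gamma$ is described by the
signs of finitely many integer polynomials $Q(X,y)$. For fixed $X$, this description holds at a
single point $y$. So that point is a root of some $Q(X,\cdot)$ that is not identically zero;
otherwise all the signs would be constant near it.

Given an integer tensor $X$, compute the coefficients of all the polynomials $Q(X,\cdot)$.
Let $R=2^{O(b)}$ be $2$ plus the sum of their absolute values. This bounds the roots of the
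nonzero ones. Approximate these roots within $R^{-C}$, for a large constant $C$, in $O(\log b)$
operations, and keep the real parts.

There are $O(1)$ ways to fill a triple $g$ with these numbers, and one of them is entrywise within
$R^{-C}$ of $\gamma(X)$. Since $\|\gamma_a^{-1}\|_2\le(nR)^{n-1}$, choosing $C$ large puts each
$g_a\gamma_a^{-1}$ within any desired constant distance of $I$. The marginals are uniformly
continuous near the unit sphere, so this $g$ is an $\eps$-scaling. By quantifier elimination, each
candidate can be checked in $O(1)$ operations.
\end{proof}

\section{Roots of Exponential Degree: Proof of Theorem~\ref{thm:roots}}\label{sec:roots}

Write $n=24(r+1)$ with $r\ge1$. By Bertrand's postulate there is a prime $p$ with
$2^r<p<2^{r+1}$. Let $1\beta_1\cdots\beta_r$ be its binary expansion. Put $p_0=1$ and
$p_i=2p_{i-1}+\beta_i$, so that $p_r=p$.

\subsection{A Well-Conditioned System with Denominator $p$}

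Take variables $\nu,z_0,\ldots,z_r,w_1,\ldots,w_r$. Let $u_i$ stand for $z_0$ if $\beta_i=1$ and
for $\nu$ otherwise. Consider the following $2r+2$ equations, each with three signed terms:
\begin{equation}\label{eq:system}
\begin{aligned}
\nu+\nu+\nu&=0, &\qquad z_{i-1}+z_{i-1}-w_i&=0\quad(1\le i\le r),\\
z_r+\nu+\nu&=1, &\qquad w_i+u_i-z_i&=0\quad(1\le i\le r).
\end{aligned}
\end{equation}
They are solved by $\nu=0$, $z_i=p_i/p$ and $w_i=2p_{i-1}/p$. Every variable occurs at least twice,
and no variable occurs with both signs in one equation.

\begin{claim}\label{claim:system}
If all left-hand sides in~\eqref{eq:system} have absolute value at most $\sigma$, then all
variables have absolute value at most $13\sigma$.
\end{claim}

\begin{proof}
We have $|\nu|\le\sigma/3$ and $|z_r|\le2\sigma$. Also $z_i=2z_{i-1}+\beta_iz_0+\xi_i$ with
$|\xi_i|\le3\sigma$. Unrolling gives $z_r=pz_0+\sum_i2^{r-i}\xi_i$, so
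$|z_0|\le(2+3\cdot2^r)\sigma/p\le3\sigma$. Therefore $|z_{i-1}|\le(|z_i|+6\sigma)/2$, and
downward induction gives $|z_i|\le6\sigma$. Finally $|w_i|\le2|z_{i-1}|+\sigma$.
\end{proof}

\subsection{The Tensor}

For each of the $6(r+1)$ occurrences $\omega$ of a variable in~\eqref{eq:system}, create two
\emph{signed indices} $\omega^+$ and $\omega^-$. Define weighted edges as follows.
\begin{itemize}
\item \emph{Equation edges, of weight $7$.} If an equation has occurrences
$\omega_1,\omega_2,\omega_3$ with signs $s_1,s_2,s_3$, take the edges
$\{\omega_1^{s_1},\omega_2^{s_2},\omega_3^{s_3}\}$ and
$\{\omega_1^{-s_1},\omega_2^{-s_2},\omega_3^{-s_3}\}$.
\item \emph{Links, of weight $1$.} If a variable has occurrences $\omega_1,\ldots,\omega_q$,
arrange $\omega_1^+,\omega_1^-,\ldots,\omega_q^+,\omega_q^-$ in a cycle. For each pair $x,x'$ of
neighbors, create a new index $o$, called an \emph{anchor}, and take the edge $\{x,x',o\}$.
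\item \emph{Loops, of weight $10$.} For each anchor $o$, take $(o,o,o)$.
\end{itemize}
There are $12(r+1)$ signed indices and as many anchors, so $n$ indices in all. Let $Y$ be the
symmetric tensor whose entry at each ordering of an edge is its weight, and which is zero
elsewhere.

\begin{lemma}\label{lem:big}
The tensor $Y$ is $\Omega(n^{-5})$-rigid.
\end{lemma}

\begin{proof}
Each cycle has length at least four. A link joins opposite signs of one variable, which an
equation edge never does. Hence two distinct indices lie in at most one common edge, and $Y$ is
free. The slice of a signed index has squared norm $2\cdot49+2+2=102$. The slice of an anchor has
squared norm $2+100=102$. So $Y$ is balanced and $\|Y\|^2=102n$.

Let $H$ be a symmetric traceless triple and let $\delta=\|\wh HY\|$, which bounds every entry of
$\wh HY$. It suffices to show that $\|H_a\|_2=O(n^2\delta)$. As $Y$ is symmetric, each estimate
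below also holds with the three modes permuted.

\medskip\noindent\emph{Off-diagonal entries.}
Let $\eta$ be the largest value of $|H_a[i,o]|=|H_a[o,i]|$ over modes $a$, anchors $o$ and
indices $i\ne o$. If $i$ is not in the link of $o$, then $(\wh HY)_{ioo}=10H_1[i,o]$.
If that link is $\{i,j,o\}$, then
\[
(\wh HY)_{ioo}=10H_1[i,o]+H_2[o,j]+H_3[o,j]\;.
\]
Thus $10\eta\le\delta+2\eta$, and $\eta\le\delta/8$.

Now let $i\ne x$ be signed indices. Since $x$ has two neighbors on its cycle, there is a link
$\{x,x',o\}$ with $x'\ne i$. No edge contains both $i$ and $o$, so
\[
(\wh HY)_{ix'o}=H_1[i,x]+\sum_lH_3[o,l]\,Y_{ix'l}\;.
\]
The sum has at most one nonzero term, and that term has $l\ne o$. Hence
$|H_1[i,x]|\le\delta+7\eta\le2\delta$.

\medskip\noindent\emph{Diagonal entries.}
Let $d_a$ be the diagonal of $H_a$. By freeness, $|d_1(i)+d_2(j)+d_3(k)|\le\delta$ on the support.
Exchanging $i$ and $j$ shows that $d_1-d_2$ varies by at most $2\delta$ within an edge.
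The hypergraph is connected and $d_1-d_2$ has mean zero, so $\|d_1-d_2\|_\infty\le2n\delta$.
The same holds for $d_1-d_3$. Therefore the sum of $d_1$ over any edge, counted with multiplicity,
has absolute value at most $\delta_1=5n\delta$.

The loops give $|d_1(o)|\le\delta_1/3$, and the links then give $|d_1(x)+d_1(x')|\le2\delta_1$.
Assign to each variable the value $\zeta=d_1(\omega_1^+)$, where $\omega_1$ is its first
occurrence. Its cycle has length at most $n/2$, so $|d_1(\omega^\pm)\mp\zeta|\le n\delta_1$ for all
of its occurrences. By the equation edges, this assignment satisfies the hypothesis of
Claim~\ref{claim:system} with $\sigma=4n\delta_1$. All diagonal entries of $H_1,H_2,H_3$ are thus
$O(n^2\delta)$. The off-diagonal parts have spectral norm at most $2n\delta$, and the lemma
follows.
\end{proof}

\subsection{Growth Exponents}

\begin{lemma}\label{lem:ram}
Fix a program over $+,-,\times,\div$ and the operations ``take the $i$-th smallest real root of a
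nonzero polynomial of degree less than $p$ whose coefficients are earlier values''.
The set of $t\ge1$ at which it approximates $t^{2/p}$ is bounded.
\end{lemma}

\begin{proof}
This set is semialgebraic, so if it is unbounded then it contains a ray. The values of the program
are then germs at $+\infty$ of semialgebraic functions. Such germs form a field. Each nonzero germ
is asymptotic to $Ct^\alpha$ for some $C\ne0$ and $\alpha\in\Q$, by its Puiseux expansion.

Let $K_0=\R(t)$, and obtain $K_j$ from $K_{j-1}$ by adjoining the result of step $j$.
Then $[K_j:K_{j-1}]<p$. Let $\Gamma_j$ be the additive group of exponents of nonzero elements of
$K_j$, so that $\Gamma_0=\Z$. Elements of $K_j$ whose exponents lie in distinct cosets of
$\Gamma_{j-1}$ are linearly independent over $K_{j-1}$: in a nontrivial combination, the nonzero
terms have distinct exponents. Hence $[\Gamma_j:\Gamma_{j-1}]<p$.

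As $p$ is prime, the index of $\Z$ in the last group is coprime to $p$. But the last value has
exponent $2/p$, which has order $p$ modulo $\Z$ because $p$ is odd. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Put $e(o)=0$ for anchors. Let $e(\omega^\pm)$ be $\pm$ the value of the variable of $\omega$ in the
solution of~\eqref{eq:system}. The sum of $e$ over an edge is $0$, except on the two edges of the
inhomogeneous equation, where it is $\pm1$. So for $h=\diag(t^{e(i)})$ the tensor
$Z_t=t\cdot(h,h,h)Y$ has integer entries.

Let $o$ be an anchor and let $x=\omega^+$ for an occurrence $\omega$ of $z_0$, so that
$e(x)=1/p$. By Lemma~\ref{lem:big} and Corollary~\ref{cor:ratio}, $Z_t$ is scalable. For a small
enough absolute constant $c$, every $(c/n^5)$-scaling has $P_{oo}/P_{xx}$ within a factor $2$ of
$t^{2/p}$. A successful run of length $T$ thus gives a program of length $T+\poly(n)$ that
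approximates $t^{2/p}$, with roots of degree at most $2^r<p$. There are finitely many such
programs, so by Lemma~\ref{lem:ram} this is possible only for $t$ below a bound that depends on
$n$ and $T$.
\end{proof}

\section{Testing Scalability: Proof of Theorem~\ref{thm:test}}\label{sec:test}

\subsection{Two Families That Are Far from Scalable}

We view a tensor as a trilinear form. If $X$ vanishes on a product of subspaces
$U_1\times U_2\times U_3$, then $gX$ vanishes on the product of the subspaces $g_a^{-\top}U_a$,
which have the same dimensions. Outside characteristic two, we identify $m$ quadratic forms in $n$
variables with the $n\times n\times m$ tensor whose slices are their symmetric matrices.

\begin{lemma}\label{lem:unstable}
Let $X$ be a real tensor that has an $\eps$-scaling.
\begin{enumerate}
\item If $X\in\R^{n\times n\times n}$ is a sum of $n/4$ vector-times-matrix terms in each of the
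three directions, then $\eps\ge1/6$.
\item If $X$ is a Rainbow key, then $\eps\ge\frac{2o_2}3\big(\frac2n-\frac1m\big)$.
For $v=o_1=o_2$ this bound is $1/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'=gX$ be $\eps$-balanced. Given orthonormal bases of the three spaces, draw $(i,j,k)$ with
probability $(X'_{ijk})^2/\|X'\|^2$. By Fact~\ref{fact:basic}(b), the probability that the index
in mode $a$ lies in a given set of size $q$ is within $\eps/2$ of $q/n_a$.

In Part 1, $X'$ vanishes on a product of three subspaces of dimension $3n/4$. In bases adapted to
them, at least one of the three indices always lies outside its subspace. So
$1\le3(1/4+\eps/2)$.

In Part 2, let $U\subseteq\R^n$ be spanned by the coordinates in $O_2$, and let $W\subseteq\R^m$ be
spanned by the first $o_1$ coordinates. The tensor of the central map vanishes on
\[
U\times U\times\R^m,\qquad U\times\R^n\times W,\qquad\R^n\times U\times W\;.
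\]
The tensor $X'$ is obtained from it by an invertible triple. So in suitable orthonormal bases there
are index sets $S_1,S_2,S_3$ of sizes $o_2,o_2,o_1$ such that every support triple of $X'$
satisfies
\[
\mathbf 1\{i\in S_1\}+\mathbf 1\{j\in S_2\}\le\mathbf 1\{k\notin S_3\}\;.
\]
Taking expectations gives $2(o_2/n-\eps/2)\le o_2/m+\eps/2$.
\end{proof}

\subsection{From a Tester to an Equation}

Fix $m\le n$. Let $E$ be either the space of all $n\times n\times m$ tensors or the space of those
symmetric in the first two indices. Let $x$ be its natural coordinates. In both cases $E$ contains
the tensor $Y$ with $Y_{ijk}=1$ if $i+j\equiv k\pmod n$ and $Y_{ijk}=0$ otherwise. This tensor is
free and its parallel slices have equal norms, so it is balanced.

\begin{proposition}\label{prop:equation}
Let $\Phi:\R^M\to E$ be a polynomial map with integer coefficients. Assume that, for all $\theta$
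in some nonempty open set, $\Phi(\theta)$ is nonzero and has no $\eps$-scaling. Suppose that an
$\eps$-tester with basic operations and numerical subroutines performs at most $T$ operations on
inputs from $E$. Then there is a nonzero $F\in\Z[x]$, with an arithmetic circuit of size $O(T^2)$,
such that $F\circ\Phi=0$.
\end{proposition}

\begin{proof}
Introduce variables $y=(y_1,\ldots,y_T)$ for the numbers returned by subroutines, in order.
Let $\mathcal F$ be the finite set of polynomials in $\Z[x,y]$ that have circuits with at most $4T$
gates. We first show that some nonzero $F\in\mathcal F$ satisfies $F(\Phi(\theta),y)=0$
identically in $\theta$ and $y$.

Suppose not. Then the product
\[
G(\theta,y)=\prod_{F\in\mathcal F\setminus\{0\}}F(\Phi(\theta),y)
\]
is a nonzero polynomial. Choose a rational $\theta_0$ in the given open set with
$G(\theta_0,\cdot)\ne0$, and run the tester on $X_0=\Phi(\theta_0)$.

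Let the adversary answer each call with rational values for the next unused $y$-variables, chosen
so that $G$ remains a nonzero polynomial in the remaining ones. This is possible: the admissible
answers form a nonempty open set, while those that make $G$ vanish lie in a proper algebraic
subset. As a result, no nonzero member of $\mathcal F$ that involves only $x$ and the variables
assigned so far vanishes at $X_0$ and the assigned values.

Fix the outcomes of the coins. Carrying numerators and denominators separately costs at most four
gates per operation. So every number in the run is the value of a quotient $N/D$ with
$N,D\in\mathcal F$, where $D$ does not vanish at the current point. By the previous paragraph, $N$
is either the zero polynomial or nonzero at that point.

Keep the values of $y$ fixed and move the input slightly within $E$. By continuity, all
denominators stay nonzero and all sign tests keep their outcomes. The arguments of the subroutine
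calls move continuously, so the old answers remain admissible by openness. The run therefore takes
the same path and gives the same verdict. There are finitely many coin sequences, so one
neighborhood of $X_0$ works for all of them.

By Fact~\ref{fact:basic}(c), this neighborhood contains a scalable rational tensor $X_0+\tau Y$.
On this input, let the adversary repeat the answers it gave on $X_0$ for the same past coin
outcomes. The tester then accepts both inputs with the same probability. But that probability must
be at most $1/3$ on $X_0$ and at least $2/3$ on $X_0+\tau Y$, a contradiction.

It remains to remove $y$. The polynomial $F(x,y)$ just found has degree at most $2^{4T}$, so it
stays nonzero for some substitution $y\in\{0,\ldots,2^{4T}\}^T$. Each of these $T$ integers is
computed by $O(T)$ gates.
\end{proof}

\subsection{Passing to Finite Fields}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
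For Part 1, let $E$ be the space of all $n\times n\times n$ tensors. Let $\Phi$ form the sum of
$n/4$ vector-times-matrix terms in each direction. Its image contains every tensor of slice rank at
most $n/4$. By Lemma~\ref{lem:unstable}, no tensor in the image has a $(1/10)$-scaling.
Apply Proposition~\ref{prop:equation}.

For Part 2, take $n=3k$ and $m=2k$, and let $E$ be the partially symmetric space. Let $\theta$ list
the entries of $A$, of $B$, and the permitted entries of the symmetric matrices $C_l$ of the
central map. Let $\Phi(\theta)$ have slices $\sum_lB_{il}A^\top C_lA$ for $1\le i\le m$.
Lemma~\ref{lem:unstable} applies on the open set where $A,B$ are invertible and $C\ne0$.
Proposition~\ref{prop:equation} gives a nonzero $F\in\Z[x]$ with a circuit of size $s=\poly(k)$ and
$F\circ\Phi=0$. This is an identity in $\Z[\theta]$, so $F$ vanishes on every Rainbow key over
$\F_p$, for every odd prime $p$.

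By induction on the gates, $F$ has degree at most $2^s$ and coefficients of absolute value at most
$2^{2^s}$. So $F$ is the zero polynomial modulo at most $2^s$ primes. Choose a polynomial
$\ell\ge2(s+k)+16$. There are at least $2^{\ell/2}$ primes with $\ell$ bits, so a random one is
exceptional with probability at most $2^{-k}$. For any other $\ell$-bit prime, the Schwartz--Zippel
lemma shows that $F$ vanishes at a uniformly random input with probability at most
$2^s/p\le2^{-k}$. Testing whether $F$ vanishes modulo $p$ thus has advantage at least $1-2^{1-k}$,
and it takes a Boolean circuit of size $\poly(k)$.

Finally, suppose that we have an algorithm for finding scalings. Run it with accuracy $1/(10n)$,
stopping it at its time bound. Accept if it outputs an invertible triple $g$ with
\[
n_a\,\|\rho_a(gX)-I/n_a\|_F^2\le1/100\qquad\text{for }a=1,2,3\;.
\]
This check takes $\poly(n)$ basic operations. Every $(1/(10n))$-scaling passes it, and every triple
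that passes it is a $(1/10)$-scaling. We obtain a $(1/10)$-tester.
\end{proof}

\begin{remark}
The bound in Lemma~\ref{lem:unstable} exceeds $1/(2n^2)$ whenever $v<o_1+o_2$. So testers with
$\poly(n,1/\eps)$ operations would give distinguishers over large prime fields for all such layer
sizes, by the same proof.
\end{remark}

\subsection{Comparison with Array Scaling}

An $\eps$-scaling of a nonnegative $n\times n\times n$ \emph{array} $A$ is a triple of positive
vectors $x,y,z$ such that the distribution proportional to $A_{ijk}x_iy_jz_k$ has its three
marginals within $\ell_1$-distance $\eps$ of uniform. The array is scalable if this is possible for
all $\eps>0$. The algorithm below adapts the matching-based preprocessing of~\cite{LSW00}.

\begin{proposition}\label{prop:array}
The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:roots} also hold for scaling arrays.
With basic operations and numerical subroutines, an $\eps$-scaling of a scalable array can be found
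in $\poly(n,1/\eps)$ operations.
\end{proposition}

\begin{proof}
Take the entrywise squares of $X_t$ and $Z_t$. These tensors are free and are balanced by diagonal
triples. By Fact~\ref{fact:basic}(a), the arrays are scalable, and their $\eps$-scalings are the
diagonals of the matrices $g_a^\top g_a$ for diagonal $\eps$-scalings $g$ of the tensors.
The lower bounds follow.

Now let $A$ be scalable. By compactness, its support carries a distribution with uniform marginals.
On the support, obtain numbers $c_{ijk}$ within $1$ of $\ln A_{ijk}$, and solve
\[
\min\ \frac1n\sum_i(\alpha_i+\beta_i+\gamma_i)\quad\text{subject to}\quad
\alpha_i+\beta_j+\gamma_k\ge c_{ijk}\ \text{ on the support}.
\]
A linear program with a $0/1$ constraint matrix is solvable in polynomially many operations,
whatever its other data~\cite{Tar86,VY96}. By duality, the tight constraints carry a distribution
$\mu$ with uniform marginals. Scale $A$ by approximations of $e^{-\alpha_i},e^{-\beta_j}$ and
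$e^{-\gamma_k}$ within a factor $2$. The resulting array $A'$ is at most $8e$ everywhere and at
least $1/(8e)$ on the support of $\mu$.

If the entries of each of the positive vectors $x,y,z$ have product one, the weighted AM--GM
inequality gives
\[
\sum A'_{ijk}x_iy_jz_k\ge\sum\mu_{ijk}A'_{ijk}x_iy_jz_k\ge1/(8e)\;.
\]
While some marginal $q$ is more than $\eps$ from the uniform distribution $u$, divide each slice in
that direction by its probability $q_i$. For the analysis, normalize these factors to have product
one. The step then multiplies the total by $\exp(-\mathrm{KL}(u\|q))$, which is at most
$\exp(-\eps^2/2)$ by Pinsker's inequality. The total starts at most $8en^3$, so there are
$O(\log(2n)/\eps^2)$ steps.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

Strongly polynomial scaling, available for matrices and frames, does not extend to tensors of order
three. Numerical subroutines repair the operation count for arrays. For tensors they do not,
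unless Rainbow keys over large prime fields can be recognized by small circuits.
Several questions remain.

\begin{itemize}
\item Can tensors be scaled with $\poly(n,1/\eps,\log b)$ basic operations?
Theorem~\ref{thm:main} achieves the optimal dependence on $b$, but only for a fixed format.
\item Do tensors of slice rank at most $n/4$ satisfy a nonzero equation of polynomial circuit size?
By Theorem~\ref{thm:test}, a negative answer could replace Assumption~\ref{ass:rainbow}.
\item Does a barrier for testing persist when exact square roots are allowed? Our argument then
produces an algebraic function, which we do not know how to evaluate efficiently over a finite
field.
\item Would an efficient tester also allow one to recover the hidden subspaces of a Rainbow key?
\end{itemize}

\appendix

\section{Proof of Fact~\ref{fact:basic}}\label{app:fact}

\noindent(a) An off-diagonal entry of a marginal is a sum of products of two entries whose index
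triples differ in exactly one position. For a free tensor, every such product is zero.

\medskip\noindent(b) The matrix $\rho_a(X)-I/n_a$ is traceless and has trace norm at most $\eps$.
So its positive and negative parts each have trace at most $\eps/2$.

\medskip\noindent(c) Let $G=\prod_a\mathrm{SL}_{n_a}(\mathbb C)$. We use two classical results.
A balanced tensor has minimum norm in its $G$-orbit~\cite{KN79}. If $0$ is not in the closure of the
orbit of $Y$, then some homogeneous $G$-invariant polynomial $J$ of positive degree has
$J(Y)\ne0$~\cite{MFK94}. Such a $J$ therefore exists for our $Y$. The polynomial
$\tau\mapsto J(X+\tau Y)$ has leading coefficient $J(Y)$, so it has finitely many zeros.

It remains to show that a real tensor $Z$ with $J(Z)\ne0$ is scalable by real matrices. Let $\mu$ be
the infimum of $\|gZ\|$ over real triples with all determinants one. Since $J$ is invariant and
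$J(0)=0$, we have $\mu>0$. Let $Z'=gZ$ for such a triple, and let $\rho=\rho_a(Z')$. The matrix
$\rho$ is nonsingular, since otherwise we could shrink its range and expand its kernel to make the
norm tend to zero. Applying $\det(\rho)^{1/(2n_a)}\rho^{-1/2}$, which has determinant one, in mode
$a$ multiplies the squared norm by $n_a\det(\rho)^{1/n_a}$. Hence
\[
n_a\det(\rho)^{1/n_a}\ge\mu^2/\|Z'\|^2\;.
\]
Along a minimizing sequence the right-hand side tends to $1$. On the compact set of positive
semidefinite matrices of trace one, the left-hand side is at most $1$, with equality only at
$I/n_a$. So all three marginals tend to uniform. \qed

\end{document}
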